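\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\cM}{\mathcal M}

\title{Monotone Counts See Only the Edges: The Optimal Asymptotic Regret of Count Sharing in Bernoulli Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-counts let related actions share an exploration count while each action keeps its own value estimate. Zhang et al.\ (2026) proved that this removes the logarithmic regret caused by exact duplicates. We determine how much more it can achieve in a Bernoulli bandit whose means are linear in known representations that are the vertices of a polytope. We consider \emph{monotone count rules}. Their bonuses are nonnegative, vanish on frequently played actions, and rise by at most $o(1)$ when further visits multiply the elapsed time by a constant. Among such rules with subpolynomial regret on every instance, the optimal coefficient of $\log T$ is exactly the Lai--Robbins sum over the \emph{neighbors of the best vertex}. On a cube, this is exponentially smaller than the regret of shared-count UCB, although no two actions are duplicates. For certain five-dimensional representations, it grows linearly with the number of actions, while sharing values gives a bounded coefficient. We also show that UCB with an idealized linear coin-flipping head either uses exact counts of identical representations or has linear regret on some instance.
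\end{abstract}

\section{Introduction}

Upper confidence rules choose an action by adding an exploration bonus to an estimated value. They drive the selection step of Monte Carlo tree search (MCTS), where the bonus is computed from visit counts. In language reasoning many branches express the same idea, and a separate counter makes the search pay for each of them. \citet{zhang} call this \emph{count fragmentation}. Their method, LPC-MCTS, computes pseudo-counts from hidden representations and leaves the value estimates separate.

Their analysis assumes that the actions fall into known groups with identical reward distributions, and that the optimal action is unique. If group $c$ has $m_c$ actions and gap $\Delta_c$, one counter per group lowers the leading regret of UCB1 from $2\log T\sum_c m_c/\Delta_c$ to $2\log T\sum_c 1/\Delta_c$. However, the purpose of learning a count is to relate actions that are \emph{not} identical. How much of such a relation can be used by changing only the count?

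We answer this question in the one-step setting, under an assumption that favors the representation: it predicts the mean rewards exactly through a linear map. For monotone count rules, the representations then matter only through the \emph{edge graph} of their convex hull. Every neighbor of the best vertex contributes as much regret as if the actions were unrelated. All other vertices can be skipped at bounded cost.

This runs against the usual design of a pseudo-count. Among representations of equal norm, the one most similar to a given vertex is always its neighbor. So the closest distinct alternative to the best action is one on which nothing can be saved. Our optimal rule instead lets visits to a vertex suppress the exploration of its \emph{non-neighbors}.

Our contributions, for Bernoulli rewards and representations in convex position, are as follows:
\begin{itemize}
\item We prove an asymptotic regret lower bound for all consistent monotone count rules (Theorem~\ref{thm:lower}). It can exceed the regret of an unrestricted policy by a factor proportional to the number of actions.
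\item We construct a monotone count rule that attains the bound on all instances simultaneously (Theorem~\ref{thm:upper}).
\item We show that consistent UCB rules with nondecreasing homogeneous pseudo-counts improve the constant of \citet{zhang} by at most a factor of four. The idealized linear head has linear regret on some instance whenever the distinct representations are linearly dependent (Theorem~\ref{thm:hom}).
\end{itemize}

\section{Preliminaries}

\subsection{Bandits with representations}

There are $M$ actions in $K\ge2$ groups. The $m_c$ actions of group $c$ share a known representation $h_c\in\mathbb R^H$, whose first coordinate is $1$. We assume that $h_1,\dots,h_K$ are distinct and that each is a vertex of their convex hull. Distinct vectors of equal norm have this property.

Groups $b\ne c$ are \emph{neighbors}, written $b\sim c$, if some linear functional attains its maximum over the representations exactly at $h_b$ and $h_c$. This is the edge relation of the polytope. If the norms are equal and $h_c$ is a nearest representation to $h_b$, the functional $\langle h_b+h_c,\cdot\rangle$ shows that $b\sim c$. We use one standard fact: a vertex that does not maximize a linear functional has a neighbor with a strictly larger value \citep[Section~3.2]{ziegler}.

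The class $\cM$ consists of all mean vectors $\mu_c=\langle\theta,h_c\rangle\in(0,1)$ with a unique best group, denoted $\star$. Actions of group $c$ give independent Bernoulli rewards with mean $\mu_c$. Let $N_c(t)$ be the number of plays of group $c$ in the first $t$ rounds, and put
\[
\Delta_c=\mu_\star-\mu_c,\qquad \Delta_{\min}=\min_{c\ne\star}\Delta_c,\qquad R_\mu(T)=\sum_c\Delta_c\,\mathbb E[N_c(T)].
\]
For $\alpha\in[0,1)$, a policy is \emph{$\alpha$-consistent} if $R_\mu(T)=O(T^{\alpha+\varepsilon})$ for all $\mu\in\cM$ and $\varepsilon>0$. It is \emph{consistent} if this holds with $\alpha=0$. We write $\kl(x,y)$ for the relative entropy between Bernoulli distributions with means $x$ and $y$.

\subsection{Count rules}

As in \citet{zhang}, every action keeps the empirical mean of its own rewards. Let $Q_c(t)$, the \emph{value} of group $c$, be the largest of these means in the group. A \emph{count rule} is given by index functions $I_c(q,N)$, where $q\in[0,1]$ and $N$ is a vector of $K$ positive integers with sum $|N|$. The rule first plays every action once. In each later round $t+1$, it chooses a group maximizing $I_c(Q_c(t),N(t))$ and plays an action attaining $Q_c(t)$. Ties are broken in a fixed order. The functions $I_c$ may depend on the representations in any way.

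We call the rule \emph{monotone} if
\begin{itemize}
\item[(A1)] $I_c(q,N)\ge q$, and $I_c$ is nondecreasing in $q$;
\end{itemize}
and if, for every $\delta>0$, the following hold for all $c$ and $q$ once $|N|$ exceeds a threshold depending on $\delta$:
\begin{itemize}
\item[(A2)] $I_c(q,N)\le q+\delta$ whenever $N_c\ge\delta|N|$;
\item[(A3)] $I_c(q,N')\le I_c(q,N)+\delta$ whenever $N'\ge N$ coordinatewise and $|N'|\le4|N|$.
\end{itemize}
Condition (A3) says that additional visits do not make a group look more novel. The slack $\delta$ accommodates the factor $\log t$ in the bonus, as well as slow forgetting. The main example is
\begin{equation}\label{eq:pc}
I_c(q,N)=q+\sqrt{\frac{\beta\log|N|}{C_c(N)}},
\end{equation}
where $\beta>0$ and the pseudo-count $C_c(N)\ge N_c$ is nondecreasing in $N$. Shared-count UCB is the case $C_c=N_c$, $\beta=2$.

\subsection{Homogeneous counts and the linear head}

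We call a pseudo-count \emph{homogeneous} if it is defined on $(0,\infty)^K$, is nondecreasing, and satisfies $C_c(N)\ge N_c$ and $C_c(sN)=sC_c(N)$ for $s>0$. Kernel counts $N_c+\sum_{b\ne c}k(h_b,h_c)N_b$ with $k\ge0$ are homogeneous.

LPC-MCTS uses a Coin-Flipping Network \citep{lobel}, implemented as a linear head regressed on random signs. Fix the counts and let $V=\sum_bN_bh_bh_b^\top$. Each output coordinate of the exact least-squares fit has second moment $h_c^\top V^+h_c$ at $h_c$, where $V^+$ is the pseudoinverse. We therefore define the \emph{idealized linear head} by
\begin{equation}\label{eq:head}
\frac1{C_c(N)}=h_c^\top V^+h_c=\min\Bigl\{\sum_b\frac{\lambda_b^2}{N_b}:\ \sum_b\lambda_bh_b=h_c\Bigr\}.
\end{equation}
The last expression shows that this pseudo-count is homogeneous.

\section{Methodology}\label{sec:method}

Our rule multiplies a standard bonus by a gate. The gate of a group closes when its non-neighbors hold a substantial share of the visits. Throughout this section, $t=|N|$.

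\paragraph{Base bonus.}
Let $f(t)=\log t+\sqrt{\log t}$. We use either of
\[
B^{\rm KL}(q,n,t)=\max\{u\in[0,1-q]:n\kl(q,q+u)\le f(t)\},\qquad
B^{\rm UCB}(q,n,t)=\min\Bigl\{1,\sqrt{\tfrac{2\log t}{n}}\Bigr\}.
\]
By Pinsker's inequality, $B^{\rm KL}\le B^{\rm UCB}$ for $t\ge3$.

\paragraph{Gate.}
Let $F_c=\sum_{b\ne c,\ b\not\sim c}N_b$. Define $w_c(N)$ by clipping
\[
\frac{\log(t/F_c)}{\log\log t}-1
\]
to $[0,1]$, with $w_c=1$ if $F_c=0$ or $t<16$. For $t\ge16$, we have $w_c=1$ when $F_c\le t/\log^2t$, and $w_c=0$ when $F_c\ge t/\log t$.

\paragraph{Selection rule.}
The \emph{leader} is the group with the largest count, with ties broken in a fixed order. The \emph{gated rule} has index
\begin{equation}\label{eq:gated}
I_c(q,N)=q+w_c(N)\,B(q,N_c,t)+\frac{\mathbf 1\{c\text{ is the leader}\}}{\log t}.
\end{equation}
The last term keeps two suboptimal groups with equal means from splitting the visits and closing the gates of each other's neighbors.

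With $B^{\rm UCB}$, the bonus depends on the counts alone. For a non-leader with $N_c\ge2\log t$, it is the UCB1 bonus with pseudo-count $N_c/w_c^2$. This pseudo-count can decrease, because old visits eventually stop closing a gate. We verify in Appendix~\ref{app:upper} that the change is slow enough for (A3).

\section{How Far Count Sharing Can Reduce Regret}

We first show that the neighbors of the best group cannot be explored at a discount.

\begin{theorem}[Lower bound for monotone counts]\label{thm:lower}
Every $\alpha$-consistent monotone count rule satisfies, for every $\mu\in\cM$,
\[
\liminf_{T\to\infty}\frac{R_\mu(T)}{\log T}\ \ge\ (1-\alpha)\sum_{c\sim\star}\frac{\Delta_c}{\kl(\mu_c,\mu_\star)}.
\]
For any fixed $\eta_0>0$, it suffices to assume $\alpha$-consistency on the instances whose means all lie within $\eta_0$ of one another.
\end{theorem}

The classical argument raises $\mu_c$ above $\mu_\star$ and keeps the other means fixed. In general, this leaves the linear model. We instead use a nearly flat instance in which $c$ is best and $\star$ is second best. Such an instance exists because $c\sim\star$. It may be easy to distinguish from $\mu$, but the evidence lies in the rewards of the other groups, which reach the index of $c$ only through their counts. On a nearly flat instance, a little luck makes all those counts \emph{larger} than under $\mu$. By monotonicity, this cannot prompt the rule to return to $c$. Appendix~\ref{app:lower} gives the proof.

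\begin{theorem}[The bound is attained]\label{thm:upper}
With either base bonus, the gated rule is a monotone count rule. On every $\mu\in\cM$, it plays each group outside $\{\star\}\cup\{c:c\sim\star\}$ a bounded number of times in expectation. Moreover,
\[
\lim_{T\to\infty}\frac{R_\mu(T)}{\log T}=\sum_{c\sim\star}\frac{\Delta_c}{\kl(\mu_c,\mu_\star)}\quad\text{with }B^{\rm KL},
\qquad
\limsup_{T\to\infty}\frac{R_\mu(T)}{\log T}\le2\sum_{c\sim\star}\frac1{\Delta_c}\quad\text{with }B^{\rm UCB}.
\]
\end{theorem}

The second expression is the shared-count constant of \citet{zhang}, with the sum restricted to the neighbors of $\star$. The proof is in Appendix~\ref{app:upper}.

\paragraph{Kernel counts and the linear head.}
The gate is not homogeneous, and this is essential. A consistent rule with a homogeneous count pays for every distinct representation, whatever the geometry.

\begin{theorem}[Limits of homogeneous counts]\label{thm:hom}
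Consider the index \eqref{eq:pc} with any $\beta>0$.
\begin{itemize}
\item[(a)] If the pseudo-count is homogeneous and the rule is $\alpha$-consistent, then $C_c(N)\le2\beta N_c/(1-\alpha)$ for all $c$ and $N$. Moreover, for every $\mu\in\cM$,
\[
\liminf_{T\to\infty}\frac{R_\mu(T)}{\log T}\ \ge\ \frac{1-\alpha}{2}\sum_{c\ne\star}\frac1{\Delta_c}.
\]
\item[(b)] Let the pseudo-count be the idealized linear head. If $h_1,\dots,h_K$ are linearly independent, then $C_c(N)=N_c$. Otherwise, some $\nu\in\cM$ has $\liminf_{T\to\infty}R_\nu(T)/T>0$.
\end{itemize}
\end{theorem}

The second case of (b) always applies when $K>H$. The proof is in Appendix~\ref{app:hom}.

\section{Related Work}

\paragraph{Pseudo-counts.}
\citet{bellemare} derived pseudo-counts from density models, and \citet{lobel} obtained them by regression on random signs. \citet{taiga} showed that inflated pseudo-counts can cause under-exploration and that bounded inflation can be offset by a larger bonus. Theorem~\ref{thm:hom}(a) gives a converse in our setting: bounded inflation is necessary for homogeneous counts. \citet{osband} argued that density-based counts can be misaligned with uncertainty even in linear bandits. The closest work is \citet{zhang}. Their unrelated groups correspond to a simplex, where all groups are neighbors. We adopt their description of a group by its largest empirical mean, and Lemma~\ref{lem:values}(a) is essentially theirs.

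\paragraph{Structured bandits.}
\citet{lai} and \citet{graves} give lower bounds for unrestricted policies. \citet{combes} proved that the sum over neighbors is the optimal constant when the means are known only to be unimodal on a graph. The idea of exploring only around a leader comes from their algorithm OSUB. That algorithm compares empirical means to decide which actions are eligible, so it is not a count rule. Their lower bound does not imply Theorem~\ref{thm:lower}, since unrestricted policies can do much better on $\cM$ (Section~\ref{sec:examples}). Our base bonus is that of KL-UCB \citep{garivier}, and the most-played action also serves as the leader in \citet{chan}.

\paragraph{Lower bounds for restricted policies.}
\citet{ls17} showed that optimism and Thompson sampling can be far from asymptotically optimal in linear bandits. Those algorithms share value estimates. \citet{gore} use a pathwise comparison of two instances to rule out logarithmic regret for indices that see only their own history and change only when played. Our indices also see the entire count vector. The factor $1-\alpha$ appears in \citet{salomon}, and \citet{fan} derive the Lai--Robbins bound from the probability that an unlucky optimal action is abandoned. We use the same mechanism. The additional step is to make the counts of all other groups dominate a reference run at negligible cost in the exponent.

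\section{Examples}\label{sec:examples}

\paragraph{An exponential gain without duplicates.}
Take one action for each $z\in\{0,1\}^D$, with $h_z=(1,z)$ and $\mu_z=\frac34-\frac1{2D}\sum_iz_i$. All gaps are at most $\frac12$. By Theorem~1 of \citet{zhang}, the coefficient of $\log T$ for shared-count UCB is at least $4(2^D-1)$. By Theorem~\ref{thm:hom}, it is at least $2^D-1$ for every consistent rule \eqref{eq:pc} with a homogeneous count. The best vertex has $D$ neighbors, each with gap $1/(2D)$, so the gated rule has coefficient at most $4D^2$.

\paragraph{An unbounded separation between counts and values.}
Take $K\ge5$ actions with distinct angles $\omega_1=0$ and $\omega_2,\dots,\omega_K\in[\pi/2,3\pi/2]$, and let
\[
h_c=(1,\cos\omega_c,\sin\omega_c,\cos2\omega_c,\sin2\omega_c),\qquad \mu_c=\tfrac12+\tfrac14\cos\omega_c .
\]
This is the classical cyclic polytope. All pairs are neighbors, because $-(1-\cos(\omega-\omega_b))(1-\cos(\omega-\omega_c))$ is a trigonometric polynomial of degree two that is maximized exactly at $\omega_b$ and $\omega_c$. The positive gaps lie in $[\frac14,\frac12]$, and $\kl(\mu_c,\frac34)\le\frac{16}3\Delta_c^2$. By Theorem~\ref{thm:lower}, every consistent monotone count rule has coefficient at least $\frac38(K-1)$.

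Sharing values removes the dependence on $K$. Following \citet{awerbuch}, choose five representations whose determinant has the largest absolute value. By Cramer's rule, every $h_c$ is a combination of these five with coefficients in $[-1,1]$. Keep $n\ge1$ samples of each, estimate all means by these combinations, and put $u=\sqrt{2\log t/n}$. If one estimate exceeds all others by more than $10u$, play that action. Otherwise, sample the five actions once more.

By Hoeffding's inequality and a union bound over $n\le t$, all estimation errors at time $t$ are at most $5u$, except with probability $10t^{-3}$. When they are, only the best action can pass the test, and it passes once $20u<\Delta_{\min}$. The regret is therefore at most $4000\,\Delta_{\min}^{-2}\log T+O(1)$ on every instance. This policy is consistent, and its coefficient on the instance above is bounded independently of $K$.

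\paragraph{Approximate duplicates.}
Return to the model of \citet{zhang} with Bernoulli rewards, but suppose that means within a group are only known to agree up to some $\eta_0>0$. Regard the $M$ actions as separate vertices of a simplex, so that an index may depend on all $M$ action counts. Every instance whose means lie within $\eta_0$ of one another is compatible with this knowledge. Hence Theorem~\ref{thm:lower} applies to any monotone count rule that is consistent on the compatible instances. Even when the groups happen to be exact, such a rule has coefficient at least
\[
\sum_{c\ne\star}\frac{m_c\,\Delta_c}{\kl(\mu_c,\mu_\star)}.
\]
The full fragmentation factor $m_c$ returns for every $\eta_0>0$.

\section{Conclusion}

In Bernoulli linear bandits with representations in convex position, the best consistent monotone count rule pays exactly for the neighbors of the optimal vertex. This can be exponentially less than the cost of shared-count UCB, and unboundedly more than the cost of sharing values.

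The results are asymptotic for a fixed instance, and the required horizon may be very large when $K$ is large. They concern one-step decisions and deterministic counts that are updated online. They do not cover non-monotone bonuses or recursive tree search. The idealized head also omits the label noise, token aggregation and learned normalizer of LPC-MCTS, so our results do not conflict with its reported finite-budget gains.

\begin{thebibliography}{99}
\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J.\ Comput.\ Syst.\ Sci.}, 2008.
\bibitem[Bellemare et al.(2016)]{bellemare} M.~Bellemare, S.~Srinivasan, G.~Ostrovski, T.~Schaul, D.~Saxton, and R.~Munos. Unifying count-based exploration and intrinsic motivation. \emph{NeurIPS}, 2016.
\bibitem[Chan(2020)]{chan} H.~P. Chan. The multi-armed bandit problem: An efficient nonparametric solution. \emph{Ann.\ Statist.}, 2020.
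\bibitem[Combes and Proutiere(2014)]{combes} R.~Combes and A.~Proutiere. Unimodal bandits: Regret lower bounds and optimal algorithms. \emph{ICML}, 2014.
\bibitem[Fan and Glynn(2021)]{fan} L.~Fan and P.~W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
\bibitem[Garivier and Capp\'e(2011)]{garivier} A.~Garivier and O.~Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. \emph{COLT}, 2011.
\bibitem[Gore and Kalyanakrishnan(2026)]{gore} A.~Gore and S.~Kalyanakrishnan. Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.
\bibitem[Graves and Lai(1997)]{graves} T.~L. Graves and T.~L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J.\ Control Optim.}, 1997.
\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.}, 1963.
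\bibitem[Lai and Robbins(1985)]{lai} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv.\ Appl.\ Math.}, 1985.
\bibitem[Lattimore and Szepesv\'ari(2017)]{ls17} T.~Lattimore and C.~Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}, 2017.
\bibitem[Lattimore and Szepesv\'ari(2020)]{ls20} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Lobel et al.(2023)]{lobel} S.~Lobel, A.~Bagaria, and G.~Konidaris. Flipping coins to estimate pseudocounts for exploration in reinforcement learning. \emph{ICML}, 2023.
\bibitem[Osband et al.(2018)]{osband} I.~Osband, J.~Aslanides, and A.~Cassirer. Randomized prior functions for deep reinforcement learning. \emph{NeurIPS}, 2018.
\bibitem[Salomon et al.(2011)]{salomon} A.~Salomon, J.-Y. Audibert, and I.~El Alaoui. Regret lower bounds and extended upper confidence bounds policies in stochastic multi-armed bandit problem. arXiv:1112.3827, 2011.
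\bibitem[Ta\"iga et al.(2018)]{taiga} A.~A. Ta\"iga, A.~Courville, and M.~G. Bellemare. Approximate exploration through state abstraction. arXiv:1808.09819, 2018.
\bibitem[Zhang et al.(2026)]{zhang} X.~Zhang, Z.~Zhou, Z.~Hu, Y.~Feng, H.~Hao, Y.~Qi, and C.~Qu. MCTS is counting the wrong thing: Learning exploration counts for LLM reasoning. arXiv:2611.22301, 2026.
\bibitem[Ziegler(1995)]{ziegler} G.~M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.
\end{thebibliography}

\appendix

\section{Proof of the lower bound}\label{app:lower}

\subsection{Setup and group values}

Give each action $a$ an independent i.i.d.\ reward sequence, with running means $\overline Y_{a,j}$. The choice within a group depends only on that group's rewards, so we may run it forever, separately in each group. In group $c$ this produces rewards $X_{c,1},X_{c,2},\dots$, with running means $\overline X_{c,j}$. These rewards are i.i.d., since each is a fresh draw from the same distribution.

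Let $q_c(j)$ be the value of group $c$ after $j$ plays. Whenever we write $q_c(j)$, we assume $j\ge m_c$. It is a function of $X_{c,1},\dots,X_{c,j}$, and
\[
Q_c(t)=q_c(N_c(t)),\qquad q_c(j)\ge\overline X_{c,j}.
\]
The inequality holds because $\overline X_{c,j}$ is a weighted average of the action means.

We use the bound of \citet{hoeffding} in the following form. The mean of $j$ independent Bernoulli($y$) variables is at most $x\le y$ with probability at most $e^{-j\kl(x,y)}\le e^{-2j(x-y)^2}$, and symmetrically for $x\ge y$.

\begin{lemma}\label{lem:values}
Fix a group $c$ and numbers $\xi,\varepsilon>0$ and $y\in(0,1)$.
\begin{itemize}
\item[(a)] The number of $j$ with $q_c(j)\ge\mu_c+\xi$ is at most the number of pairs $(a,i)$ with $a$ in group $c$ and $\overline Y_{a,i}\ge\mu_c+\xi$. It has finite expectation, and $q_c(j)\to\mu_c$ almost surely.
\item[(b)] With positive probability, $q_c(j)\ge\mu_c-\xi$ for all $j$. For all large $n$,
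\[
\Pr\bigl(q_c(j)\ge y-\xi\text{ for }j\le n\bigr)\ge e^{-n(\kl(y,\mu_c)+\varepsilon)}.
\]
\item[(c)] For all large $n$ and all $k\ge m_c$,
\[
\Pr\bigl(q_c(j)=0\text{ for }j\le k,\ \ q_c(j)\le y+\xi\text{ for }j\le k+n\bigr)\ge(1-\mu_c)^k\,e^{-n(\kl(y,\mu_c)+\varepsilon)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) An action attaining $q_c(j)$ is played next, so different $j$ give different pairs $(a,i)$. Their expected number is at most $m_c\sum_ie^{-2i\xi^2}$. As $\xi$ is arbitrary, $\limsup_j q_c(j)\le\mu_c$ almost surely. The matching lower limit follows from $q_c(j)\ge\overline X_{c,j}$.

(b), (c) Let $Z_1,Z_2,\dots$ be i.i.d.\ Bernoulli($y$). By the strong law, $\sup_j\sum_{i\le j}(Z_i-y-\xi)$ is almost surely finite. Prefixing enough zeros shows that the running mean stays at most $y+\xi$ forever with some probability $\pi>0$. Symmetrically, it stays at least $y-\xi$ forever with positive probability. Taking $y=\mu_c$ gives the first claim of (b).

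If the rewards had mean $y$, the displayed event in (b) would thus have probability bounded away from zero. For (c), condition on $X_{c,1}=\dots=X_{c,k}=0$. If the later rewards had mean $y$, the event would have conditional probability at least $\pi^{m_c}$, since it suffices that each action's later rewards keep a running mean of at most $y+\xi$.

In both cases the event depends on $n$ rewards. Under Bernoulli($y$), their log-likelihood ratio against Bernoulli($\mu_c$) is at most $n(\kl(y,\mu_c)+\varepsilon/2)$ with probability tending to one. Changing measure on the intersection gives the stated bounds for large $n$.
\end{proof}

\subsection{A history with large counts}

The next lemma makes the best group unlucky while every other group receives many visits. Up to $\varepsilon$, only the first requirement contributes to the exponent, however large $L$ is.

\begin{lemma}\label{lem:history}
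Fix a monotone count rule, neighbors $c\sim r$, and numbers $0<x<p<1$ and $\ell,L,\varepsilon>0$. There are constants $\kappa\in(0,\ell)$ and $A\ge8L$, and an instance $\nu\in\cM$ with best group $c$ and all means in $[p,p+\varepsilon]$, with the following property. Put
\[
k=\lceil\kappa\log T\rceil,\qquad n=\lceil\ell\log T\rceil,\qquad t_1=\lceil A\log T\rceil .
\]
For all large $T$, with probability at least $T^{-\ell\kl(x,p)-\varepsilon}$ under $\nu$:
\begin{itemize}
\item[(i)] $q_c(j)=0$ for $j\le k$, $\ q_c(j)\le x$ for $j\le n$, and $q_r(j)\ge p$ for all $j$;
\item[(ii)] $N_c(t_1)\le k$, and $N_b(t_1)>L\log T$ for every $b\ne c$;
\item[(iii)] $N_r(t)\ge t/2$ for every $t\ge t_1$ with $N_c(t)\le n$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{The instance.}
Choose $\kappa\in(0,\ell)$ and $0<\eta<\min\{x,(1-p)/3,\varepsilon/2\}$ so small that
\begin{equation}\label{eq:cost}
\kappa\log\frac1{1-p-2\eta}+\ell\bigl(\kl(x-\eta,p+2\eta)+\eta\bigr)+KL\bigl(\kl(p+3\eta,p)+\eta\bigr)\le\ell\kl(x,p)+\frac\varepsilon2 .
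\end{equation}
Take a functional maximized exactly at $h_c$ and $h_r$, and add a small multiple of one maximized only at $h_c$. The result ranks $c$ strictly first and $r$ strictly second. Since all first coordinates equal $1$, we may shift and rescale it. This gives $\nu\in\cM$ with the same ranking, with $\nu_r=p+\eta$, and with all means in $[p,p+2\eta]$. Choose $\xi>0$ such that $4\xi\le\eta$ and $4\xi\le\nu_r-\nu_b$ for all $b\notin\{c,r\}$.

\medskip\noindent\textbf{The event.}
We require that
\begin{itemize}
\item $q_c(j)=0$ for $j\le k$ and $q_c(j)\le x$ for $j\le n$;
\item $q_r(j)\ge\nu_r-\xi$ for all $j$;
\item $q_b(j)\ge p+2\eta$ for $j\le\lceil L\log T\rceil$ and $b\notin\{c,r\}$.
\end{itemize}
These requirements imply (i). The groups are independent. Apply Lemma~\ref{lem:values} with $y=x-\eta$ for group $c$ and with $y=p+3\eta$ for the groups $b$. By \eqref{eq:cost}, the requirements hold with probability at least a constant times $T^{-\ell\kl(x,p)-\varepsilon/2}$.

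We also require that, in every group $b$, at most $A_0\log T$ counts $j$ have $q_b(j)\ge\nu_b+\xi$. By Lemma~\ref{lem:values}(a), a failure means that some action overestimates its mean by $\xi$ after more than $(A_0/M)\log T$ samples. This has probability $O(T^{-2\xi^2A_0/M})$. For a large constant $A_0$, all requirements therefore hold together with the claimed probability. Set $A=4KA_0+8L$.

\medskip\noindent\textbf{Group $c$ is played rarely.}
Let $\varphi(t)$ be the largest $N_b$ over all $b$, $q$ and $N$ with $|N|\le t$ and $I_b(q,N)>q+\xi$, or zero if there is none. By (A2), $\varphi(t)=o(t)$.

By (A1), the index of $r$ is always at least $\nu_r-\xi$, and hence so is the index of the chosen group. Since $\nu_r-\xi>x+\xi$, up to time $t$ group $c$ can be chosen at a count $j\le n$ only if $j\le\varphi(t)$. Thus
\begin{equation}\label{eq:crare}
\min\{N_c(t),\,n+1\}\le m_c+\varphi(t).
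\end{equation}
As $\varphi(t_1)=o(\log T)$, we obtain $N_c(t_1)\le k$ for large $T$.

\medskip\noindent\textbf{The other counts are large.}
Call a round after initialization \emph{ordinary} if the chosen group $b$ has index at most $\nu_b+2\xi$. In any other such round, its bonus exceeds $\xi$ or its value exceeds $\nu_b+\xi$. So all but $M+K\varphi(t)+KA_0\log T$ of the first $t$ rounds are ordinary.

An ordinary round cannot choose $b\notin\{c,r\}$, because $\nu_b+2\xi<\nu_r-\xi$. Let $t\ge t_1$ and $N_c(t)\le n$. Then $KA_0\log T\le t/4$, and \eqref{eq:crare} gives $N_c(t)=o(t)$. For large $T$, at least $t/2$ of the first $t$ rounds are therefore ordinary plays of $r$. This proves (iii), and also $N_r(t_1)>L\log T$.

In an ordinary play of $r$, every index is at most $\nu_r+2\xi<p+2\eta$. Every $b\notin\{c,r\}$ then has value below $p+2\eta$, so its count already exceeds $L\log T$. Such a play occurs by time $t_1$, which completes (ii).
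\end{proof}

\subsection{Comparison with a reference run}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\mu$, a neighbor $c\sim\star$, and numbers $L>0$ and $0<\ell<(1-\alpha)/\kl(\mu_c,\mu_\star)$. Choose $\delta>0$ and $\varepsilon\in(0,\eta_0)$ so that
\[
x=\mu_c-\delta>0,\qquad p=\mu_\star+4\delta<1,\qquad \ell\kl(x,p)+2\varepsilon<1-\alpha .
\]
Apply Lemma~\ref{lem:history} with $r=\star$ to obtain $\nu,k,n,t_1$. Here $\star$ always denotes the best group of $\mu$. Under $\mu$, let $E_T$ be the event that $q_c(j)\ge x$ for all $j\ge k$ and $q_\star(j)\le\mu_\star+\delta$ for all $j\ge L\log T$. By Lemma~\ref{lem:values}(a), $\Pr(E_T)\to1$.

We claim that, for large $T$, no run in $E_T$ satisfies both
\begin{equation}\label{eq:cheap}
N_c(T)\le n\qquad\text{and}\qquad T-N_\star(T)\le L\log T .
\end{equation}
Suppose that one does. Fix it as a deterministic reference run, with counts $N$ and values $Q$.

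\medskip\noindent\textbf{The reference run bounds the index function.}
For $t_1\le t\le T$, let $s=s(t)$ be the largest integer $s\le t/2$ such that the reference run plays $\star$ in round $s+1$. At most $L\log T\le t/8$ rounds play other groups. Hence $s\ge t/4\ge2L\log T$, and $N_\star(s)\ge s/2\ge L\log T$. By (A2) and the definition of $E_T$,
\begin{equation}\label{eq:ref}
I_c\bigl(Q_c(s),N(s)\bigr)\le I_\star\bigl(Q_\star(s),N(s)\bigr)\le\mu_\star+2\delta .
\end{equation}

\medskip\noindent\textbf{The bound transfers to $\nu$.}
Consider any run under $\nu$ in the event of Lemma~\ref{lem:history}, with counts $N'$ and values $Q'$. Put $v(t)=\max\{k,N_c(s(t))\}$. This is nondecreasing and at most $n$. We show by induction that $N'_c(t)\le v(t)$ for $t_1\le t\le T$. The case $t=t_1$ is (ii). For the inductive step, it suffices to show that $c$ is not chosen in round $t+1$ when $N'_c(t)=v(t)$.

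In that case $N'(t)\ge N(s)$ in every coordinate:
\[
N'_c(t)\ge N_c(s),\qquad N'_\star(t)\ge t/2\ge N_\star(s),\qquad N'_b(t)>L\log T\ge N_b(s)\quad(b\ne c,\star),
\]
by the definition of $v$, by (iii), and by (ii). Also $Q'_c(t)\le Q_c(s)$. Indeed, if $N_c(s)\le k$, then $v(t)=k$ and $Q'_c(t)=0$. Otherwise, $Q'_c(t)\le x\le Q_c(s)$. Since $t\le4s$, conditions (A1) and (A3) and inequality \eqref{eq:ref} give
\[
I_c\bigl(Q'_c(t),N'(t)\bigr)\le\mu_\star+3\delta<p\le I_\star\bigl(Q'_\star(t),N'(t)\bigr).
\]
So $c$ is not chosen, and the induction is complete.

Thus the best group of $\nu$ is played at most $n$ times on this event. It follows that $R_\nu(T)$ is at least a constant times $T^{1-\ell\kl(x,p)-\varepsilon}$. The exponent exceeds $\alpha+\varepsilon$, and $\nu$ does not depend on $T$. For large $T$ this contradicts $\alpha$-consistency on $\nu$, which proves the claim.

\medskip\noindent\textbf{Summing over neighbors.}
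Choose a number $\ell_c$ as above for each $c\sim\star$, and take $L=\sum_{c\sim\star}\ell_c\Delta_c/\Delta_{\min}$. With probability tending to one, \eqref{eq:cheap} fails for every neighbor. Then either more than $L\log T$ rounds are suboptimal, or $N_c(T)>\ell_c\log T$ for all $c\sim\star$. In both cases,
\[
\sum_c\Delta_cN_c(T)\ge\log T\sum_{c\sim\star}\ell_c\Delta_c .
\]
Take expectations and let each $\ell_c$ increase to $(1-\alpha)/\kl(\mu_c,\mu_\star)$.
\end{proof}

\section{Proof of the regret of the gated rule}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{The rule is monotone.}
Both $q$ and $q+B(q,n,t)$ are nondecreasing in $q$. So is their convex combination $q+w_cB$, which gives (A1). Condition (A2) follows from $B\le\sqrt{2\log t/n}$.

For (A3), let $N'\ge N$ and $|N'|\le4t$, where $t=|N|$. Since $F_c$ does not decrease, $w_c(N')\le w_c(N)+\log4/\log\log t$. The base bonus is at most $1$ and is nonincreasing in $n$. Replacing $t$ by $|N'|$ multiplies it by at most $1+o(1)$. For $B^{\rm KL}$ the factor is at most $f(4t)/f(t)$, because $u\mapsto\kl(q,q+u)$ is convex and vanishes at zero. The last term of \eqref{eq:gated} is $o(1)$. This proves (A3).

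\medskip\noindent\textbf{A good event.}
Let $\gamma$ be the smallest positive difference between two group means. For a large integer $s$, put $n_0=\lceil\log^4s\rceil$ and $\zeta=1/(10\log s)$. We assume $24\zeta<\gamma$. Let $G_s$ be the event that, for every group $c$ and every action $a$ in it,
\begin{align}
&\overline X_{c,j}+B^{\rm KL}(\overline X_{c,j},j,s)\ge\mu_c-\gamma/2&&\text{for all }j\ge1,\label{eq:g1}\\
&\overline X_{c,j}\ge\mu_c-\zeta\quad\text{and}\quad\overline Y_{a,j}\le\mu_c+\zeta&&\text{for all }j\ge n_0.\label{eq:g2}
\end{align}
We bound the failure probability of \eqref{eq:g1} as in \citet[Chapter~10]{ls20}. Write $y=\mu_c-\gamma/2$. A failure at $j$ requires $\overline X_{c,j}<y$ and $j\kl(\overline X_{c,j},y)>f(s)$. For $x<y$,
\[
\kl(x,\mu_c)-\kl(x,y)=\int_y^{\mu_c}\frac{u-x}{u(1-u)}\,du\ge\frac{\gamma^2}2 .
\]
So a failure at $j$ has probability at most $e^{-f(s)-j\gamma^2/2}$. Condition \eqref{eq:g2} fails with probability $O(\log^2s\cdot e^{-(\log^2s)/50})$. Altogether,
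\begin{equation}\label{eq:gprob}
\Pr(G_s\text{ fails})=O\bigl(s^{-1}e^{-\sqrt{\log s}}\bigr).
\end{equation}
In the next three steps we work on $G_s$, with $s$ larger than a constant depending only on the instance.

\medskip\noindent\textbf{Almost all plays go to the best well-sampled groups.}
Call a group \emph{established} once its count is at least $n_0$. Call a play \emph{late} if its action has already been played at least $n_0$ times. At most $Mn_0$ plays in the entire run are not late. For $t\ge s$ the leader is established. Let $\rho(t)$ be the largest mean of an established group, which is nondecreasing in $t$.

Let $s\le t\le s^2$. Then $5\zeta\le1/\log t\le10\zeta$. An established group $c$ has value at least $\mu_c-\zeta$ and base bonus at most $2(\log s)^{-3/2}\le\zeta$. If round $t+1$ is a late play of $c$, then $Q_c(t)\le\mu_c+\zeta$. Its index is then at most $\mu_c+12\zeta$, and at most $\mu_c+2\zeta$ if $c$ is not the leader. Comparing indices gives the following statement.
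\begin{quote}
$(*)$ A late play in round $t+1$ goes to a group of mean $\rho(t)$. If the leader has mean $\rho(t)$, it goes to the leader.
\end{quote}

\medskip\noindent\textbf{The best established mean increases.}
Put $\tau_i=s\,n_0^{\,i}$, so that $\tau_{K+1}\le s^2$. Suppose that, for some $i<K$, the function $\rho$ has a constant value $\rho_0<\mu_\star$ on $[\tau_i,\tau_{i+1}]$.

By $(*)$, the groups with mean different from $\rho_0$ have total count at most $\tau_i+Mn_0\le2\tau_i$ throughout this interval. From time $3K\tau_i$ on, the leader has count at least $3\tau_i$, and hence mean $\rho_0$. From then on, every late play in the interval goes to the current leader. The second-largest count increases only when a non-leader is played, and then by at most one. It therefore stays at most $3K\tau_i+Mn_0\le4K\tau_i$. For $\tau_{i+1}/2\le t<\tau_{i+1}$, the non-leaders thus have total count at most
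\[
4K^2\tau_i\le\frac{t}{\log^2t}.
\]
At any such time, every neighbor of the leader has gate $1$. One of these neighbors has mean at least $\rho_0+\gamma$. By \eqref{eq:g1}, and since $q+B^{\rm KL}(q,j,t)$ is nondecreasing in $q$ and $t$, its index is at least $\rho_0+\gamma/2>\rho_0+12\zeta$. So no late play occurs at these times. This is impossible, since there are more than $Mn_0$ of them.

Hence $\rho$ increases in each interval until it reaches $\mu_\star$. It takes at most $K$ values, so $\star$ is established by time $\tau_K$.

\medskip\noindent\textbf{The best group takes over.}
For all $t\ge\tau_K$, we have $Q_\star(t)\ge\mu_\star-\zeta$. A late play of $c\ne\star$ in round $t+1$ then needs a base bonus of at least $\gamma-12\zeta\ge\gamma/2$. This forces $N_c(t)\le8\gamma^{-2}\log t$. Consequently,
\begin{equation}\label{eq:takeover}
t-N_\star(t)\le\tau_K+Mn_0+8K\gamma^{-2}\log t\le\frac t{\log^2t}\qquad\text{for all }t\ge\tau_{K+1}.
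\end{equation}

\medskip\noindent\textbf{Expected counts.}
For large $t$, take $s(t)=\lfloor t/(\log t)^{4K+5}\rfloor$. The corresponding $\tau_{K+1}$ is at most $t$. By \eqref{eq:gprob}, $\sum_t\Pr(G_{s(t)}\text{ fails})<\infty$. Rounds $t+1$ for which $G_{s(t)}$ fails therefore contribute $O(1)$ in expectation.

Fix $0<\delta<\Delta_{\min}/2$. For large $t$, on $G_{s(t)}$, inequality \eqref{eq:takeover} shows that $\star$ is the leader and that all its non-neighbors have gate $0$. The index of $\star$ is at least $\mu_\star-\delta$. So $c\ne\star$ can be chosen in round $t+1$ only if $Q_c(t)\ge\mu_c+\delta$, or if
\[
c\sim\star\qquad\text{and}\qquad\mu_c+\delta+B(\mu_c+\delta,N_c(t),t)\ge\mu_\star-\delta .
\]
By Lemma~\ref{lem:values}(a), the first case accounts for $O(1)$ plays in expectation. For $t\le T$, the second case requires
\[
N_c(t)\le\frac{f(T)}{\kl(\mu_c+\delta,\mu_\star-\delta)}\quad\text{with }B^{\rm KL},\qquad
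N_c(t)\le\frac{2\log T}{(\Delta_c-2\delta)^2}\quad\text{with }B^{\rm UCB}.
\]
This bounds the plays of non-neighbors, and letting $\delta\downarrow0$ gives both regret upper bounds. In particular the rule is consistent, so Theorem~\ref{thm:lower} gives the matching lower limit for $B^{\rm KL}$.
\end{proof}

\section{Proof of the limits of homogeneous counts}\label{app:hom}

Both parts use the following observation. Some group is played at least $t/(2K)$ times during the rounds in $(t/2,t]$. Let $\sigma+1$ be the last of these plays, where $\sigma=\sigma(t)$. Then $t/2-1\le\sigma<t$, and the chosen group has count at least $t/(2K)-1$. Since $C_b\ge N_b$, its bonus in that round is $o(1)$, uniformly over all runs.

\begin{proof}[Proof of Theorem~\ref{thm:hom}(a)]
\textbf{The inflation of the count is bounded.}
Take any $N^0\in(0,\infty)^K$ with $N^0_c=1$, and put $\Gamma=C_c(N^0)$. For small $u>0$ and any $\varepsilon>0$, apply Lemma~\ref{lem:history} with any neighbor $r$ of $c$ and
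\[
p=\tfrac12,\qquad x=\tfrac12-u,\qquad\ell=\frac{(1+u)\beta}{\Gamma u^2},\qquad L=2\ell\max_bN^0_b .
\]
On the event of the lemma, suppose that $N_c(t)=n$ at some $t\in[t_1,T]$. By (ii), $N(t)\ge nN^0$, and so $C_c(N(t))\ge\Gamma n$. The index of $c$ is then less than $x+u=p$, and $c$ is not chosen. Since $N_c(t_1)\le k\le n$, it follows that $N_c(T)\le n$.

Thus $R_\nu(T)$ is at least a constant times $T^{1-\ell\kl(x,p)-\varepsilon}$. As $\varepsilon$ is arbitrary, $\alpha$-consistency forces $\ell\kl(\frac12-u,\frac12)\ge1-\alpha$. As $u\downarrow0$, the left side tends to $2\beta/\Gamma$. By homogeneity, $C_c(N)\le2\beta N_c/(1-\alpha)$ for all $N$.

\medskip\noindent\textbf{Every group is explored.}
Fix $\mu$ and let $\sigma=\sigma(T)$. By Lemma~\ref{lem:values}(a), almost surely the group chosen in round $\sigma+1$ has index at most $\mu_\star+o(1)$. Hence, for every $c\ne\star$,
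\[
Q_c(\sigma)+\sqrt{\frac{(1-\alpha)\log\sigma}{2N_c(\sigma)}}\le\mu_\star+o(1).
\]
This implies $N_c(\sigma)\to\infty$, and so $Q_c(\sigma)\to\mu_c$. Therefore $\liminf_T N_c(T)/\log T\ge(1-\alpha)/(2\Delta_c^2)$ almost surely. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}(b)]
If the representations are linearly independent, \eqref{eq:head} has a single feasible point, and $C_c(N)=N_c$.

Otherwise, $h_c=\sum_{b\ne c}\lambda_bh_b$ for some $c$. Put $S=\sum_{b\ne c}|\lambda_b|$. Comparing first coordinates gives $S\ge1$. Let $B_b(t)$ be the bonus of group $b$ after $t$ rounds. It is a seminorm of $h_b$, so
\begin{equation}\label{eq:triangle}
B_c(t)\le S\max_{b\ne c}B_b(t).
\end{equation}
Set $\eta=1/(20S)$. Since $h_c$ is a vertex, there is $\nu\in\cM$ with best group $c$ and all means within $\eta$ of $\frac12$. Let $E$ be the event that every $b\ne c$ satisfies
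\[
q_b(j)\ge\tfrac12-2\eta\quad\text{for all }j,\qquad q_b(j)\le\tfrac12+2\eta\quad\text{for all }j\ge j_0 .
\]
By Lemma~\ref{lem:values}, $E$ has positive probability for a large constant $j_0$.

On $E$, consider the modified run in which group $c$ always returns zero. The group chosen in round $\sigma(t)+1$ has index at most $\frac12+2\eta+o(1)$. Hence $B_b(\sigma)\le4\eta+o(1)$ for all $b\ne c$, uniformly on $E$. Pseudo-counts do not decrease, so there is a deterministic $t_2$ such that
\[
B_b(t)\le\sqrt{\frac{\log t}{\log\sigma}}\,B_b(\sigma)\le5\eta\qquad\text{for all }b\ne c\text{ and }t\ge t_2 .
\]
By \eqref{eq:triangle}, the index of $c$ is then at most $\frac14<\frac12-2\eta$. So the modified run never plays $c$ after round $t_2$.

The true run coincides with the modified run whenever $E$ holds and the first $t_2$ rewards of group $c$ are zero. These two events are independent and have positive probability. With positive probability the best group is therefore played at most $t_2$ times, and the regret is linear.
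\end{proof}

\end{document}
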